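# Learning Below the Resolution Limit of Quantum Signal Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that learns its own features should be able to tell apart inputs that its initial features confuse. Quantum signal processing (QSP) of depth $d$ with random phases has angular resolution $d^{-1/2}$, although the circuit can express structure on the scale $1/d$. We ask whether gradient flow can cross this gap, and how long it takes. We prove that two differently labeled inputs at distance $\delta$ are separated in time $\Theta(d^{-3}\delta^{-4})$ throughout the range $1/d\lesssim\delta\lesssim d^{-1/2}$, and that the flow converges to zero loss. The frozen tangent kernel predicts the time $d^{-2}\delta^{-2}$, which is too short by a factor that reaches order $d$. For clusters with any number of samples and a nonzero label trend, the loss leaves its plateau as the cube root of time. Training stretches a random walk hidden in the circuit, and the stretched circuit responds to its input as a single interference fringe. Gradient flow thus carries a random circuit from the standard quantum limit to within a constant of the Heisenberg limit.

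## Introduction

Every tangent kernel has a resolution. Inputs closer than this scale have nearly parallel features, and a model with a frozen kernel can give them different outputs only through a very small eigenvalue [1,2]. A model that learns its representation is free to change the scale. Proving that it does so is difficult, because the parameters must leave the region where the kernel stays close to its initial value.

Wang and Liu [3] recently proposed QSP [4] as a solvable model of representation learning. They showed that, at depth $d$ with independent uniform phases, the mean quantum neural tangent kernel (QNTK) has angular width $d^{-1/2}$. This agrees with the weak high-frequency content of random re-uploading circuits [5]. For $n$ equally spaced inputs with $n^{3/2}(1+\log n)\ll\sqrt d$, they proved that each output follows its own scalar flow, and they studied denser data numerically. In their theory the width $d^{-1/2}$ is a fixed yardstick for the data. The circuit itself computes a polynomial of degree $d$, which can vary on the scale $1/d$. In metrology, these two scales are the standard quantum limit and the Heisenberg limit [6]. We ask whether training can move the resolution from the first to the second, and at what cost.

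Earlier results do not decide this question. Optimization-based phase finding uses structured starting points, near which a strongly convex basin is known for small targets [7,8]. From random starts, Poppel *et al.* [9] observe stalls on full-degree targets and relate the conditioning to the choice of roots in a spectral factorization. The convergence theorem of You *et al.* [10] for overparametrized quantum networks assumes a lower bound on the evolving kernel, whereas here the collapse of that bound is the effect to be understood.

Closest in method is the work of Gassiat and Suciu [11] on gradient flows in control space. They use the roughness of a Brownian initial control to obtain a Łojasiewicz inequality that degenerates with distance, and deduce convergence for step-two nilpotent systems. We borrow this strategy. Our system is discrete and not nilpotent, and training rotates the increments of the random path instead of shifting them. We also prove a matching bound in the opposite direction, which fixes the order of the training time.

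We obtain a cube-root learning curve, a fourth-power law for the time to resolve two inputs, and convergence to zero loss. We also identify the local form of the learned function. All of these hold for the exact nonlinear flow, down to separations at which the root-mean-square change of a phase is of order one.

## QSP with unresolved data

We use the model of Ref. [3], with the input written as $x=\cos\theta$:

$$
U(\theta)=e^{i\phi_0Z}\prod_{j=1}^d\left[e^{i\theta X}e^{i\phi_jZ}\right]=g(\theta)I+i\,\mathbf c(\theta)\cdot\boldsymbol\sigma . \tag{1}
$$

The output is $g$. The $M=d+1$ phases start independent and uniform on $[0,2\pi)$ and evolve in $\mathbb R^M$ by

$$
\dot{\boldsymbol\phi}=-\nabla L,\qquad L=\frac1{2n}\sum_ae_a^2,\qquad e_a=g(\theta_a)-f_a, \tag{2}
$$

with labels $|f_a|<1$. The QNTK is $K_{ab}=\nabla g(\theta_a)\cdot\nabla g(\theta_b)$, and $\dot{\mathbf e}=-K\mathbf e/n$.

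Fix distinct angles $\alpha_1,\dots,\alpha_p\in(0,\pi/2)$. The data form nonempty clusters $\mathcal C_1,\dots,\mathcal C_p$, one in each *window* $[\alpha_i,\alpha_i+\delta]$. Thus $\theta_a=\alpha_i+\mu_a\delta$ for $a\in\mathcal C_i$, with offsets $\mu_a\in[0,1]$. Let $\nu_i=|\mathcal C_i|/n$, and let $\bar f_i$ be the mean label in $\mathcal C_i$. Define

$$
L_{\rm pl}=\frac1{2n}\sum_i\sum_{a\in\mathcal C_i}(f_a-\bar f_i)^2,\qquad T=\frac1n\sum_{a\in\mathcal C_1}\mu_a(f_a-\bar f_1). \tag{3}
$$

The plateau $L_{\rm pl}$ is the smallest loss available to a function that is constant on each window. We assume that the trend $T$ is nonzero. For a cluster of two distinct inputs, this says that their labels differ.

We work in the range

$$
\frac{C_0}{M}\le\delta\le\frac1{C_0\sqrt M},\qquad\text{and set}\qquad u=\delta\sqrt M,\qquad t_*=\frac1{M^3\delta^4}. \tag{4}
$$

Since $|\partial_\theta g|\le d$, the lower end is optimal up to the constant. Throughout, $\epsilon>0$ is fixed, and the statements hold with probability at least $1-\epsilon$ once $C_0$ is large enough. Constants, including $C_0$, may depend on $\epsilon$ and on the angles $\alpha_i$, offsets and labels. They do not depend on $d$, $\delta$ or $t$. The symbol $\asymp$ denotes equality up to such constants.

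## Random data geometry under stretching

In the frame representation of Ref. [3], the phase $\phi_j$ rotates the circuit about a Bloch axis $\mathbf n_j(\theta)$, and $\partial_{\phi_j}g=-\mathbf n_j\cdot\mathbf c$. Each signal gate has an axis $\mathbf m_j(\theta)$ as well (End Matter), and

$$
\partial_\theta U=i(\mathbf v_d\cdot\boldsymbol\sigma)U,\qquad \mathbf v_j=\sum_{k<j}\mathbf m_k .
$$

The resolution is set by the end-to-end length of the walk $\mathbf v_j$. At initialization $\mathbb E|\mathbf v_d|^2=d$. To resolve the distance $\delta$, training must stretch the walk to a length of order $1/\delta$.

Two estimates describe this stretching in terms of the displacement

$$
\rho=\sqrt M\,|\boldsymbol\phi-\boldsymbol\phi(0)|.
$$

Each holds for all phase vectors simultaneously, so it applies to any training algorithm.

*Extension bound.* There is a constant $A$ such that, for every $\boldsymbol\phi$ and all $\theta,\theta'$ in a common window,

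$$
\|U(\theta)-U(\theta')\|\le\Delta:=Au\sqrt{1+\rho}. \tag{5}
$$

*Stiffness bound.* Suppose that every cluster is a single input or a pair of distinct inputs. There is $\kappa>0$ such that, for every $\boldsymbol\phi$ with $1+\rho\le\kappa M$ and all vectors $\mathbf y_a\in\mathbb R^3$,

$$
\frac1M\sum_{j=0}^d\Big[\sum_a\mathbf y_a\cdot\mathbf n_j(\theta_a)\Big]^2\ge\kappa\,\frac{u^2}{1+\rho}\Big(\sum_a|\mathbf y_a|\Big)^2 . \tag{6}
$$

For larger clusters, Eq. (6) holds under an explicit condition on the $\mathbf y_a$, given in Eq. (S8).

Gradient flow obeys $|\boldsymbol\phi(t)-\boldsymbol\phi(0)|^2\le tL(0)$. Equation (5) therefore already gives a speed limit. Whatever other data are present, separating two outputs in one window by a fixed amount takes time at least $ct_*$. This exceeds the universal time scale $1/M$ of Ref. [3] by the factor $u^{-4}$.

## Provable learning below the initial resolution

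The flow first fits the cluster means, on a time scale $1/M$ up to a logarithm. Learning within the clusters follows a different law.

*Cube-root theorem.* There is a constant $C_1$ such that, for all $C_1/(Mu)\le t\le t_*$,

$$
L_{\rm pl}-L(t)\asymp\Big(\frac t{t_*}\Big)^{1/3},\qquad |\boldsymbol\phi(t)-\boldsymbol\phi(0)|\asymp\frac1{M^{3/2}\delta^2}\Big(\frac t{t_*}\Big)^{2/3}. \tag{7}
$$

The constants depend on the data only through the $\alpha_i$ and lower bounds on $\nu_i$, $1-|f_a|$ and $|T|$. In particular, the number of samples may grow arbitrarily with $d$.

For a data set with one near-duplicate, we can follow the flow to its end.

*Super-resolution theorem.* Let $\mathcal C_1=\{1,2\}$, with $\mu_1\ne\mu_2$ and $f_1\ne f_2$, and let all other clusters be single inputs.

(a) The phases converge to a point of zero loss, and

$$
\int_0^\infty|\dot{\boldsymbol\phi}|\,dt\asymp\frac1{M^{3/2}\delta^2}. \tag{8}
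$$

Up to a constant, this is the distance from $\boldsymbol\phi(0)$ to the nearest point of zero loss.

(b) For fixed $q\in(0,1)$, let $t_q$ be the first time at which $[g(\theta_1)-g(\theta_2)]/(f_1-f_2)\ge q$. Then

$$
t_q\asymp\frac1{M^3\delta^4}. \tag{9}
$$

If also $|f_1-f_2|/\sqrt2<1-\max_a|f_a|$, then $L(t)\le Ce^{-ct/t_*}$ for all $t$.

(c) The smallest eigenvalue of the QNTK collapses during training:

$$
\lambda_{\min}(K(0))\asymp M^2\delta^2,\qquad \frac1{t_q}\int_0^{t_q}\lambda_{\min}(K(t))\,dt\le CM^3\delta^4 . \tag{10}
$$

Part (a) holds, with the same proof, for any fixed number of pairs. By part (c), the frozen kernel would fit the pair on the time scale $(M\delta)^{-2}=u^2t_*$. The true flow is slower by $u^{-2}$, which is of order $d$ at the lower end of Eq. (4).

The exponents have a simple origin, which we sketch here; the proofs are in the Supplemental Material. (i) Cut the circuit into $J$ blocks. Each contributes a randomly oriented segment of length $\sqrt{M/J}$ to the walk. Turning every segment by an angle of order one takes phase changes of order $J/M$, so that $\rho\sim J$. The aligned segments have total length $\sqrt{M\rho}$, as in Eq. (5). This balance between random gain and elastic cost is of Imry–Ma type [12]. Chains with quenched random angles are also familiar from the equilibrium theory of heteropolymers [13]. (ii) The same displacement cannot straighten the walk inside much shorter blocks. These keep random transverse excursions of order $\sqrt{M/\rho}$, which are the lever arms on which the gradient acts. This gives Eq. (6). (iii) Hence $d\rho/d(Mt)\sim u/\sqrt\rho$ and $\rho\sim(uMt)^{2/3}$, while the loss falls by $u\sqrt\rho$. A frozen kernel keeps the initial lever arm $\sqrt M$ forever, and so it overestimates the speed.

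## The learned response between and beyond the samples

A walk that is pulled slowly stays taut. The signal rotations then add up along one axis, which determines the response at inputs that were never trained.

*Fringe theorem.* In the setting of the super-resolution theorem, fix $q\in(0,1)$ and $\eta>0$. For all $t\le t_q$ outside a set of measure at most $C\log(1/u)/M$, there are a unit vector $\hat{\mathbf y}$ and real numbers $\vartheta,k$, depending on $t$, such that

$$
\sup_{0\le\mu\le1}\big\|U(\alpha_1+\mu\delta)-e^{i(\vartheta+k\mu)\,\hat{\mathbf y}\cdot\boldsymbol\sigma}\big\|\le\eta . \tag{11}
$$

The excluded times form a fraction $O(u^4\log(1/u))$ of $[0,t_q]$. At all other times the output is within $\eta$ of $\cos(\vartheta+k\mu)$ across the window. Once the two outputs differ by a fixed amount larger than $2\eta$, this fringe has angular frequency at least $c/\delta$, far above the initial bandwidth $\sqrt d$. The offsets $\mu_1,\mu_2$ may be chosen close together, so the window can extend any fixed number of pair spacings beyond the data.

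## Discussion and outlook

The width $d^{-1/2}$ belongs to the initialization and can be trained away. For a near-duplicate pair, a training time $t$ buys the resolution $d^{-3/4}t^{-1/4}$. This passes from the standard quantum limit at $t\sim1/d$ to the Heisenberg limit at $t\sim d$.

Randomness plays two roles. It makes the walk short, so that fine resolution is expensive. It also survives on small scales and keeps the circuit controllable, so that the flow meets no spurious local minimum. While the two outputs separate, the kernel becomes less able to distinguish the two inputs.

Several questions remain. We have not determined the constants in Eq. (7), and the number of windows is fixed. For clusters of three or more inputs, we control the removal of a fixed fraction of the plateau loss but do not prove convergence to zero. The fringe theorem does not cover the limit $t\to\infty$, because it does not exclude a brief final rearrangement of the walk. Extending the stiffness bound to a growing number of windows would connect these results to the stalls observed on dense data [9].

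## References

[1] A. Jacot, F. Gabriel, and C. Hongler, Neural tangent kernel: Convergence and generalization in neural networks, NeurIPS (2018).

[2] L. Chizat, E. Oyallon, and F. Bach, On lazy training in differentiable programming, NeurIPS (2019).

[3] J. Wang and J. Liu, Representation learning with quantum signal processing, arXiv:2608.28828.

[4] G. H. Low and I. L. Chuang, Phys. Rev. Lett. **118**, 010501 (2017).

[5] A. Barthe and A. Pérez-Salinas, Quantum **8**, 1523 (2024).

[6] V. Giovannetti, S. Lloyd, and L. Maccone, Phys. Rev. Lett. **96**, 010401 (2006).

[7] Y. Dong, X. Meng, K. B. Whaley, and L. Lin, Phys. Rev. A **103**, 042419 (2021).

[8] J. Wang, Y. Dong, and L. Lin, Quantum **6**, 850 (2022).

[9] M. Poppel *et al.*, Same spectrum, different fate: Trainability of single-qubit re-uploading circuits through the lens of quantum signal processing, arXiv:2610.21778.

[10] X. You, S. Chakrabarti, B. Chen, and X. Wu, Analyzing convergence in quantum neural networks: Deviations from neural tangent kernels, ICML (2023).

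[11] P. Gassiat and F. Suciu, A gradient flow on control space with rough initial condition, arXiv:2407.11817.

[12] Y. Imry and S.-k. Ma, Phys. Rev. Lett. **35**, 1399 (1975).

[13] D. Bensimon, D. Dohmi, and M. Mézard, Europhys. Lett. **42**, 97 (1998).

[14] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986), Theorem 7.1.4.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, Math. Program. **176**, 311 (2019), Theorem 2.

## End Matter

*Phase axes and signal axes.* Let $P_j(\theta)=\prod_{k<j}[e^{i\phi_kZ}e^{i\theta X}]$, so that $P_0=I$ and $U=P_de^{i\phi_dZ}$. For $V\in SU(2)$, define $\mathcal R(V)\in SO(3)$ by $V(\mathbf a\cdot\boldsymbol\sigma)V^\dagger=(\mathcal R(V)\mathbf a)\cdot\boldsymbol\sigma$. Put

$$
R_j=\mathcal R(P_j),\qquad \mathbf n_j=R_j\hat{\mathbf e}_z,\qquad \mathbf m_j=R_{j+1}\hat{\mathbf e}_x,\qquad \mathbf v_j=\sum_{k<j}\mathbf m_k .
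$$

Differentiating the products gives

$$
\begin{aligned}
&\partial_{\phi_j}U=i(\mathbf n_j\cdot\boldsymbol\sigma)U,&&\partial_\theta P_j=i(\mathbf v_j\cdot\boldsymbol\sigma)P_j,\\
&\partial_\theta\mathbf n_j=2\,\mathbf n_j\times\mathbf v_j,&&\partial_\theta\mathbf v_j=2\sum_{k<j}\mathbf m_k\times\mathbf v_k .
\end{aligned} \tag{12}
$$

In particular,

$$
\partial_{\phi_j}L=-\sum_a\mathbf y_a\cdot\mathbf n_j(\theta_a),\qquad \mathbf y_a=\frac{e_a}{n}\,\mathbf c(\theta_a). \tag{13}
$$

*Statistics at initialization.* Given $\phi_0,\dots,\phi_{j-1}$, the vector $\mathbf m_j$ is uniform on the unit circle orthogonal to $\mathbf n_j$. Thus $\mathbf v_j$ is a martingale whose increments have conditional covariance $(I-\mathbf n_j\mathbf n_j^{\mathsf T})/2$.

We use two results of Ref. [3]. First, $g(\alpha_i)$ converges in distribution to the semicircle law on $(-1,1)$ [their Eq. (6)]. Second, for all $m$,

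$$
\mathbb E\Big\|\sum_{j<m}\mathbf n_j(\alpha_i)\mathbf n_j(\alpha_{i'})^{\mathsf T}-\frac m3\delta_{ii'}I\Big\|_{\rm F}^2\le Cm \tag{14}
$$

[their Eq. (21) and the self-interaction bound before it]. Their transfer-matrix proof requires only that the angles be distinct and lie in $(0,\pi/2)$.

# Supplemental Material

## Conventions

A superscript $0$ denotes a quantity evaluated at the initial phases, and $\langle\cdot\rangle_i$ is the average over $\theta$ in the $i$th window. We write $\|\mathbf y\|_1=\sum_a|\mathbf y_a|$. The proofs use finitely many events, and each can be given an arbitrarily small failure probability. Increasing $C_0$ makes $u$, $1/(M\delta)$ and $1/M$ as small as needed.

We use the rescaled time $s=Mt$ and put $G=|\nabla L|/\sqrt M$ and $\Lambda(s)=\int_0^sG$. Then

$$
\frac{dL}{ds}=-G^2,\qquad \|\boldsymbol\phi-\boldsymbol\phi^0\|_1\le\rho\le\Lambda,\qquad \frac t{t_*}=u^4s,\qquad L\le2 .
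$$

*Blocks.* Divide the layers into consecutive blocks of length $\ell$. When an incomplete last block is used, we pad it with independent uniform phases that never move. Each block is itself a QSP sequence, and a tilde marks its own frame quantities. For a block starting at layer $r$,

$$
P_{r+j}=P_r\tilde P_j,\qquad \mathbf n_{r+j}=R_r\tilde{\mathbf n}_j,\qquad \mathbf v_{r+j}=\mathbf v_r+R_r\tilde{\mathbf v}_j .
$$

Let $\omega_I=\sum_{j\in I}|\phi_j-\phi_j^0|$ for a block $I$. Cauchy–Schwarz gives

$$
\sum_I\omega_I^2\le\ell\rho^2/M . \tag{S1}
$$

## S1. Estimates on one block

In this section we consider a single block and omit the tildes.

### S1.A. Transport

Let $\mathbb X_j=\sum_{k<j}\mathbf m_k\mathbf v_k^{\mathsf T}$, and define

$$
N(\theta)=\max_{j\le\ell}|\mathbf v_j^0|^2+\max_{j\le\ell}\|\mathbb X_j^0\|_{\rm F},\qquad \Xi=\frac1\ell\sum_i\langle N\rangle_i .
$$

*Lemma 1.* For any phases in the block and all $j\le\ell$,

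$$
|\mathbf n_j-\mathbf n_j^0|\le2\omega,\qquad |\mathbf v_j-\mathbf v_j^0|\le4\omega\sqrt N,\qquad |\partial_\theta\mathbf v_j|\le6(1+2\omega)^2N. \tag{S2}
$$

Moreover, $\mathbb E\,\Xi^2\le16p^2$.

*Proof.* We use summation by parts, as in Ref. [3]. Let $O_j=R_j(R_j^0)^{\mathsf T}$. Then $O_0=I$ and

$$
\|O_{j+1}-O_j\|=\|\mathcal R(e^{i(\phi_j-\phi_j^0)Z})-I\|\le2|\phi_j-\phi_j^0|,
$$

which gives the first bound.

Put $E_0=O_1$ and $E_r=O_{r+1}-O_r$ for $r\ge1$. Then $\mathbf m_k=\sum_{r\le k}E_r\mathbf m_k^0$, and $\|E_0-I\|+\sum_{r\ge1}\|E_r\|\le2\omega$. Exchanging sums, with $\bar r=\max(r,r')$,

$$
\mathbf v_j=\sum_{r<j}E_r(\mathbf v_j^0-\mathbf v_r^0),\qquad
\mathbb X_j=\sum_{r,r'<j}E_r\Big[\mathbb X_j^0-\mathbb X_{\bar r}^0-(\mathbf v_j^0-\mathbf v_{\bar r}^0)(\mathbf v_{r'}^0)^{\mathsf T}\Big]E_{r'}^{\mathsf T}.
$$

The first identity gives the second bound. The bracket has Frobenius norm at most $2N$, and Eq. (12) gives $|\partial_\theta\mathbf v_j|\le2\sqrt2\,\|\mathbb X_j\|_{\rm F}$. This proves the third bound.

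Both $\mathbf v_j^0$ and $\mathbb X_j^0$ are martingales. We have $\mathbb E|\mathbf v_j^0|^2=j$ and $\mathbb E|\mathbf v_{j+1}^0|^4\le\mathbb E|\mathbf v_j^0|^4+4j+1$. Hence $\mathbb E|\mathbf v_\ell^0|^4\le2\ell^2$ and $\mathbb E\|\mathbb X_\ell^0\|_{\rm F}^2\le\ell^2/2$. Doob's inequalities in $L^4$ and $L^2$ give $(\mathbb EN^2)^{1/2}\le4\ell$ at every $\theta$. Minkowski's inequality gives the bound on $\Xi$. ∎

### S1.B. Roughness

On vectors $z=(\mathbf z_i,\mathbf z_i')_{i\le p}\in\mathbb R^{6p}$, define the quadratic form

$$
\mathcal Q(z)=\frac1\ell\sum_{j<\ell}\Big[\sum_i\Big(\mathbf z_i\cdot\mathbf n_j^0(\alpha_i)+\ell^{-1/2}\,\mathbf z_i'\cdot\partial_\theta\mathbf n_j^0(\alpha_i)\Big)\Big]^2 .
$$

*Lemma 2.* There are $\gamma>0$ and $\ell_0$, depending only on the $\alpha_i$, with the following property. For $\ell\ge\ell_0$, with probability at least $0.9$, we have $\mathcal Q(z)\ge4\gamma^2|z|^2$ for all $z$.

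*Proof.* Let $\mathbf b_i(\xi)=\ell^{-1/2}\mathbf v^0_{\lfloor\xi\ell\rfloor}(\alpha_i)$ for $0\le\xi\le1$. Its jumps have size $\ell^{-1/2}$. By Eq. (14), its predictable covariance converges in probability to $\xi I/3$. Under these two conditions, the martingale invariance principle [14] gives convergence in distribution to a Brownian motion with covariance $\xi I/3$.

By Eq. (12), the bracket in $\mathcal Q$ equals $\sum_i\mathbf n_j^0(\alpha_i)\cdot\boldsymbol\zeta_i(j/\ell)$, where $\boldsymbol\zeta_i=\mathbf z_i+2\mathbf b_i\times\mathbf z_i'$. Freeze each $\mathbf b_i$ on each of $k$ equal subintervals of $[0,1]$. The frozen values are tight. On each subinterval, Eq. (14) therefore lets us replace $\mathbf n_j^0(\alpha_i)\mathbf n_j^0(\alpha_{i'})^{\mathsf T}$ by $\delta_{ii'}I/3$, with an error that vanishes in probability. The error from freezing is controlled by the supremum and modulus of continuity of the $\mathbf b_i$. It vanishes in probability as $\ell\to\infty$ and then $k\to\infty$. Thus

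$$
\sup_{|z|=1}\Big|\mathcal Q(z)-\frac13\sum_i\int_0^1|\mathbf z_i+2\mathbf b_i(\xi)\times\mathbf z_i'|^2\,d\xi\Big|\longrightarrow0
$$

in probability.

For a Brownian path, the $i$th integral is almost surely positive definite in $(\mathbf z_i,\mathbf z_i')$. Indeed, if it vanishes, then $\xi=0$ gives $\mathbf z_i=0$, and $\mathbf z_i'\ne0$ would confine the path to a line. The smallest eigenvalue of each integral is a continuous functional of the path, so a union bound over $i$ finishes the proof. ∎

### S1.C. The block inequality

Call a block of length $\ell\ge\ell_0$ *good* if it satisfies the conclusion of Lemma 2 and $\Xi\le B:=40p$. Goodness depends only on the initial phases in the block. Different blocks are independently good, each with probability at least $3/4$.

For arbitrary vectors $\mathbf y_a$ and the current phases of the whole circuit, define $F_r,F_r'\in\mathbb R^{3p}$ by

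$$
F_{r,i}=\sum_{a\in\mathcal C_i}R_r(\theta_a)^{\mathsf T}\mathbf y_a,\qquad F'_{r,i}=\sum_{a\in\mathcal C_i}\mu_aR_r(\theta_a)^{\mathsf T}\mathbf y_a . \tag{S3}
$$

*Lemma 3.* Let $I$ be a good block starting at $r$, with $\omega=\omega_I\le\gamma/(2\sqrt p)$. In terms of the axes of the whole circuit,

$$
\Big[\frac1\ell\sum_{j\in I}\Big(\sum_a\mathbf y_a\cdot\mathbf n_j(\theta_a)\Big)^2\Big]^{1/2}\ge\gamma\sqrt{|F_r|^2+\delta^2\ell|F_r'|^2}-16B\delta\sqrt\ell\,(\omega+\delta\sqrt\ell)\|\mathbf y\|_1 . \tag{S4}
$$

*Proof.* Pass to the block's own axes, which replaces $\mathbf y_a$ by $R_r(\theta_a)^{\mathsf T}\mathbf y_a$. Equations (12) and (S2) give

$$
|\partial_\theta\mathbf n_j-\partial_\theta\mathbf n_j^0|\le12\omega\sqrt N,\qquad |\partial_\theta^2\mathbf n_j^0|\le16N .
$$

Integrate over the window and use $\langle N\rangle_i\le B\ell$. For $a\in\mathcal C_i$ this gives

$$
\big|\mathbf n_j(\theta_a)-\mathbf n_j(\alpha_i)-\mu_a\delta\,\partial_\theta\mathbf n_j^0(\alpha_i)\big|\le16B\delta\sqrt\ell\,(\omega+\delta\sqrt\ell). \tag{S5}
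$$

This accounts for the last term of Eq. (S4). What remains of the sum over $a$ is

$$
\sum_i\big[F_{r,i}\cdot\mathbf n_j(\alpha_i)+\delta F'_{r,i}\cdot\partial_\theta\mathbf n_j^0(\alpha_i)\big].
$$

Replacing $\mathbf n_j(\alpha_i)$ by $\mathbf n_j^0(\alpha_i)$ costs at most $2\omega\sqrt p\,|F_r|\le\gamma|F_r|$. The resulting expression has mean square $\mathcal Q(F_r,\delta\sqrt\ell F_r')\ge4\gamma^2(|F_r|^2+\delta^2\ell|F_r'|^2)$. The triangle inequality gives Eq. (S4). ∎

## S2. Extension and stiffness bounds

### S2.A. Extension

Let $\ell\le M$ be a power of two, and let $J=\lceil M/\ell\rceil$. Chebyshev's inequality gives

$$
\mathbb P\Big(\sum_I\Xi_I>(4p+x)J\Big)\le\frac{16p^2}{x^2J}.
$$

The sum of $1/J$ over these $\ell$ is at most $2$. For a large constant $A_0$, we may therefore assume that $\sum_I\Xi_I\le A_0J$ for all such $\ell$ at once.

Split $\mathbf v_j$ into blocks and apply Eqs. (S1) and (S2):

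$$
\langle|\mathbf v_j|\rangle_i\le\sqrt\ell\sum_I(1+4\omega_I)\sqrt{\Xi_I}\le\sqrt{2A_0M}\Big(\sqrt{2M/\ell}+4\rho\sqrt{\ell/M}\Big). \tag{S6}
$$

If $1+\rho\le M$, choose $\ell$ with $M/[2(1+\rho)]<\ell\le M/(1+\rho)$. The right side is then at most $6\sqrt{2A_0M(1+\rho)}$. Otherwise use $|\mathbf v_j|\le M\le\sqrt{M(1+\rho)}$. Integrating Eq. (12) across the window gives

$$
\|P_j(\theta)-P_j(\theta')\|\le\Delta\qquad\text{for all }j\le d. \tag{S7}
$$

The case $j=d$ is Eq. (5). It also follows that $g$ and $\mathbf c$ vary by at most $\Delta$ within a window, and $R_j$ and $\mathbf n_j$ by at most $2\Delta$. ∎

### S2.B. Stiffness

*Proposition.* For every $\beta>0$ there is $\kappa>0$ such that Eq. (6) holds whenever $1+\rho\le\kappa M$ and

$$
|F_r|^2+|F_r'|^2\ge\beta^2\|\mathbf y\|_1^2\qquad\text{for all }r\le d. \tag{S8}
$$

For single inputs and pairs with distinct offsets, Eq. (S8) holds for all $\mathbf y$ with a fixed $\beta$. This is because $(\mathbf a,\mathbf b)\mapsto(\mathbf a+\mathbf b,\mu\mathbf a+\mu'\mathbf b)$ is invertible for $\mu\ne\mu'$. The proposition therefore contains the stiffness bound of the main text.

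*Proof.* Let $\ell\ge\ell_0$ be a power of two, and now let $J=\lfloor M/\ell\rfloor$ count the complete blocks. By Hoeffding's inequality, fewer than half of them are good with probability at most $e^{-J/8}$. Different $\ell$ give different positive $J$. For a large constant $J_0$, we may therefore assume that at least half the blocks are good at every such scale with $J\ge J_0$.

Put

$$
\omega_*=\min\Big\{\frac{\gamma}{2\sqrt p},\frac{\gamma\beta}{64B},1\Big\},\qquad H=\max\{J_0,4/\omega_*\},
$$

and take $C_0$ so large that $u\le\omega_*$. Choose a power of two with

$$
\frac M{2H(1+\rho)}<\ell\le\frac M{H(1+\rho)} .
$$

This is possible with $\ell\ge\ell_0$ when $1+\rho\le M/(2H\ell_0)$.

By Eq. (S1), at most $\ell\rho^2/(M\omega_*^2)\le M/(16\ell)$ blocks have $\omega_I>\omega_*$. Since $J\ge M/(2\ell)$, at least $M/(8\ell)$ good blocks have $\omega_I\le\omega_*$. On each of them, $\delta\sqrt\ell\le u\le\omega_*$ and Eq. (S8) make the right side of Eq. (S4) at least $\frac12\gamma\beta\,\delta\sqrt\ell\,\|\mathbf y\|_1$. Summing over these blocks bounds the left side of Eq. (6) from below by

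$$
\frac{\gamma^2\beta^2}{32}\,\delta^2\ell\,\|\mathbf y\|_1^2\ge\frac{\gamma^2\beta^2}{64H}\,\frac{u^2}{1+\rho}\,\|\mathbf y\|_1^2 .\qquad ∎
$$

## S3. Cube-root and super-resolution theorems

From now on, $\mathbf y_a$ is the vector in Eq. (13). Thus $\|\mathbf y\|_1\le2$, and the left side of Eq. (6) is $G^2$. Put $\bar e_i=g(\alpha_i)-\bar f_i$. Replacing each input by the left end of its window gives

$$
\Big|L-L_{\rm pl}-\frac12\sum_i\nu_i\bar e_i^2\Big|\le2\Delta . \tag{S9}
$$

### S3.A. Proof, step 1: descent to the plateau

We show that there are a constant $R$ and a time $s_1\le C\log(1/u)$ with

$$
\Lambda(s_1)\le R,\qquad |L(s_1)-L_{\rm pl}|\le Cu . \tag{S10}
$$

The argument is a fixed-size version of the scalar reduction in Ref. [3].

By the semicircle limit, we can fix $b>0$ such that all $|f_a|$ and all initial values $|g(\alpha_i)|$ are at most $1-2b$. Let $k_0=b\min_i\nu_i/3$ and $R=1+8\sqrt p/k_0$. Let $s_1$ be the first time at which $\Lambda=R$, or $\max_i|g(\alpha_i)|=1-b$, or $|\bar{\mathbf e}|\le\sqrt u$.

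Before $s_1$ we have $\Delta=O(u)$, so

$$
\partial_{\phi_j}L=-\sum_i\nu_i\bar e_i\,\mathbf c(\alpha_i)\cdot\mathbf n_j(\alpha_i)+O(u),\qquad G\le2|\bar{\mathbf e}| .
$$

Write $\mathbf n_j=O_j\mathbf n_j^0$, with $O_j$ defined as in Lemma 1 for the whole circuit. Summation by parts gives

$$
\Big\|\sum_{j<M}\mathbf n_j(\alpha_i)\mathbf n_j(\alpha_{i'})^{\mathsf T}-\frac M3\delta_{ii'}I\Big\|\le(1+4\rho)\max_{m\le M}\Big\|\sum_{j<m}\mathbf n_j^0(\alpha_i)\mathbf n_j^0(\alpha_{i'})^{\mathsf T}-\frac m3\delta_{ii'}I\Big\| .
$$

The maximum is $o(M)$ in probability, by Eq. (14) and because the sums have bounded increments in $m$. Since $u\le\sqrt u\,|\bar{\mathbf e}|$ before $s_1$, we obtain

$$
\frac{d\bar e_i}{ds}=-\frac{\nu_i}3\big[1-g(\alpha_i)^2\big]\bar e_i+o(1)|\bar{\mathbf e}| ,
$$

where $o(1)$ is uniformly small for large $C_0$.

The damping coefficient is at least $k_0$. Hence $|\bar{\mathbf e}(s)|\le2\sqrt p\,e^{-k_0s/2}$ and $\Lambda\le8\sqrt p/k_0<R$. Variation of constants keeps $g(\alpha_i)$ within $o(1)$ of the segment between its initial value and $\bar f_i$. Only the third stopping condition can therefore occur, and it does so by time $C\log(1/u)$. Equation (S9) now gives Eq. (S10).

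### S3.B. Proof, step 2: the cube-root law

*Upper bounds.* For $s\ge s_1$, let $D(s)=L(s_1)-L(s)=\int_{s_1}^sG^2$. Cauchy–Schwarz gives $\Lambda(s)\le R+\sqrt{sD}$. By Eqs. (S9) and (S10),

$$
D\le Cu+2Au\sqrt{1+\Lambda}\le Cu\big[1+(sD)^{1/4}\big].
$$

Hence $D\le C\max\{u,(u^4s)^{1/3}\}$. For small $u$ we have $1/u\ge2s_1$. For every $s\ge1/u$, it follows that

$$
D(s)\le C(u^4s)^{1/3},\qquad 1+\Lambda(s)\le C(us)^{2/3}. \tag{S11}
$$

These are the upper bounds in Eq. (7).

*Lower bounds.* Let $1/u\le s\le c_0u^{-4}$, with $c_0\le1$ to be chosen. Throughout $[s_1,s]$, Eq. (S11) gives

$$
\Delta\le Cc_0^{1/3},\qquad 1+\rho\le Cu^{-2}\le CM/C_0^2 .
$$

Since $L\le L_{\rm pl}+Cu$, Eq. (S9) also gives $|\bar e_1|\le C\sqrt\Delta$. By Eq. (S7), for every $r$,

$$
F'_{r,1}=R_r(\alpha_1)^{\mathsf T}\mathbf c(\alpha_1)\,\frac1n\sum_{a\in\mathcal C_1}\mu_a\big[g(\alpha_1)-f_a\big]+O(\Delta).
$$

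Therefore $|F'_{r,1}|=|T|\sqrt{1-\bar f_1^2}+O(\sqrt\Delta)$.

Put $\beta=\frac14|T|\sqrt{1-\bar f_1^2}$, and choose $c_0$ so small that $|F'_{r,1}|\ge2\beta$. Then Eq. (S8) holds and $\|\mathbf y\|_1\ge2\beta$. The proposition and Eq. (S11) give $G^2\ge cu^2(us)^{-2/3}$ on all of $[s_1,s]$. Integrating,

$$
D(s)\ge c(u^4s)^{1/3}.
$$

For $s\ge C_1/u$ with $C_1$ large, this dominates the error $Cu$ in Eq. (S10). Thus $L_{\rm pl}-L\ge c(u^4s)^{1/3}$. Monotonicity of $L$ extends this bound, with a smaller constant, to $s\le u^{-4}$.

Finally, Eq. (S9) gives $L_{\rm pl}-L\le2Au\sqrt{1+\rho}$. After increasing $C_1$, this implies $\rho\ge c(us)^{2/3}$. The cube-root theorem follows. ∎

### S3.C. Proof, step 3: convergence to zero loss

Assume now that all clusters are single inputs or pairs of distinct inputs. Let $\mathcal V$ be the finite set of values that $L$ takes when each output lies in $\{f_a,1,-1\}$.

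For fixed $|f|<1$ and $g\in[-1,1]$,

$$
(g-f)^2(1-g^2)\ge c\,\operatorname{dist}\big((g-f)^2,\{0,(1-f)^2,(1+f)^2\}\big).
$$

Near $g=f$ the left side vanishes quadratically, and near $g=\pm1$ it vanishes linearly. The right side vanishes at least as fast, and elsewhere the inequality follows by compactness. Summing over the inputs gives $\|\mathbf y\|_1^2\ge c\operatorname{dist}(L,\mathcal V)$.

As long as $1+\Lambda\le\kappa M$, Eq. (6) therefore yields

$$
-\frac{dL}{ds}=G\,\frac{d\Lambda}{ds}\ge\frac{cu}{\sqrt{1+\Lambda}}\operatorname{dist}(L,\mathcal V)^{1/2}\,\frac{d\Lambda}{ds}.
$$

Unless the flow is stationary, $L$ is strictly decreasing, and integration gives

$$
cu\big(\sqrt{1+\Lambda}-1\big)\le\int_0^2\frac{dx}{\operatorname{dist}(x,\mathcal V)^{1/2}}<\infty .
$$

Thus $1+\Lambda\le Cu^{-2}\le CM/C_0^2$, which is less than $\kappa M$ for large $C_0$. By continuity the flow never leaves this region, and

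$$
1+\Lambda(\infty)\le Cu^{-2}. \tag{S12}
$$

The phases consequently converge to a critical point. There Eq. (6) forces every $\mathbf y_a$ to vanish.

Suppose that the limiting loss is positive. Then some input $a$ has $g(\theta_a)=\pm1$, and $e_ag(\theta_a)>0$. By Eq. (6), the differential of $\boldsymbol\phi\mapsto(U(\theta_{a'}))_{a'}\in SU(2)^n$ is onto. Choose a direction that moves only $U(\theta_a)$ to first order, with $|\dot{\mathbf c}(\theta_a)|=1$. Since all $\mathbf y_{a'}$ vanish, the image is a critical point of the loss on $SU(2)^n$. The second derivative of $L$ in the chosen direction is therefore $-e_ag(\theta_a)/n<0$. The limit is then an unstable fixed point of the time-one map of the flow.

For a $C^1$ map with everywhere invertible differential, the initial points whose orbits converge to an unstable fixed point form a null set [15]. Hence the limiting loss is zero, apart from an event of probability zero.

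Conversely, at any point of zero loss, Eq. (5) gives $|f_1-f_2|\le Au\sqrt{1+\rho}$, so $\rho\ge cu^{-2}$. Together with Eq. (S12), this proves part (a).

### S3.D. Proof, step 4: resolution time and kernel

Assume that there is exactly one pair, with $f_1-f_2=2h>0$. Write $g_a=g(\theta_a)$ and $s_q=Mt_q$. Reaching the gap $2qh$ requires $\rho\ge cu^{-2}$ by Eq. (5). Since $\rho^2\le2s$, we obtain $s_q\ge cu^{-4}$.

For $s\ge s_1$, Eq. (S10) gives

$$
\sum_ae_a^2\le2h^2+Cu . \tag{S13}
$$

Thus $|e_a|\le3h/2$, so $1+g_1\ge h/2$ and $1-g_2\ge h/2$. Before $s_q$, either $g_1<f_1-(1-q)h$ or $g_2>f_2+(1-q)h$. In the first case, both $|e_1|$ and $1-g_1$ are at least $(1-q)h$. The second case is symmetric. Therefore

$$
|\mathbf y_1|+|\mathbf y_2|\ge c\qquad\text{for }s_1\le s<s_q . \tag{S14}
$$

Equations (6) and (S12) give $G^2\ge cu^4$ on this interval. Since $L\le2$, we conclude that $s_q\le Cu^{-4}$.

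Under the additional condition on the labels, Eq. (S13) keeps every $|g_a|$ bounded away from $1$ after $s_1$. Then $\|\mathbf y\|_1^2\ge cL$ and $-dL/ds\ge cu^4L$. This proves part (b).

For part (c), apply Eq. (6) at $\rho=0$ to the vectors $z_a\mathbf c(\theta_a)$, with $z\in\mathbb R^n$. All initial outputs are bounded away from $\pm1$, so $\lambda_{\min}(K(0))\ge cMu^2$. The test vector $z=(1,-1,0,\dots,0)$ and Eq. (S7) give the matching upper bound.

Along the flow, $-\dot L\ge(2/n)\lambda_{\min}(K)L$. At $t_q$ the gap is exactly $2qh$, so $L(t_q)\ge c$. Hence $\int_0^{t_q}\lambda_{\min}(K)\,dt\le C$, and Eq. (9) finishes the proof. ∎

## S4. Fringe theorem

*Reduction.* We impose two more events. Let $\ell$ be the power of two in $(Mu^2/2,Mu^2]$, and let $J=\lceil M/\ell\rceil\asymp u^{-2}$.

First, by Markov's inequality, we may assume $\sum_I\Xi_I^2\le CJ$ at this scale. Second, we may assume that in every run of at least $\sqrt M$ consecutive blocks of length $\ell_0$, at least half are good. This fails with probability at most $M^2e^{-\sqrt M/8}$.

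We claim that, on these events, Eq. (11) holds at every $\boldsymbol\phi$ satisfying

$$
\rho\le Cu^{-2},\qquad |\mathbf y_1|+|\mathbf y_2|\ge c,\qquad G\le\eta',
$$

provided $\eta'$ is small and $C_0$ is large. The theorem then follows from Eqs. (S10), (S12) and (S14), because the times $s$ with $G>\eta'$ have measure at most $2/\eta'^2$.

Suppose that the claim fails. Then there is a deterministic sequence of counterexamples with $u\to0$, $M\delta\to\infty$ and $G\to0$. Pass to a subsequence along which $\mathbf y_1$, $\mathbf y_2$ and $U(\theta_1)$ converge.

*The walk has a rectifiable limit.* Put $\alpha=\alpha_1$ and $\Gamma_j(\mu)=P_j(\alpha+\mu\delta)P_j(\alpha)^\dagger$. For a block $I$ of length $\ell$ starting at $r$,

$$
\Gamma_{r+j}=\Gamma_r\,P_r(\alpha)\tilde\Gamma_jP_r(\alpha)^\dagger,\qquad \partial_\mu\tilde\Gamma_j=i\delta\,\big(\tilde{\mathbf v}_j(\alpha+\mu\delta)\cdot\boldsymbol\sigma\big)\tilde\Gamma_j .
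$$

Let $b_I=\delta\sqrt{\ell\,\Xi_I}\,(1+4\omega_I)$ and $\mathbf x_I=\delta\langle\tilde{\mathbf v}_\ell\rangle_1$. Lemma 1 gives, for $0\le\mu\le1$,

$$
\|\tilde\Gamma_j-I\|\le b_I,\qquad |\mathbf x_I|\le b_I,\qquad \big\|\tilde\Gamma_\ell-e^{i\mu\,\mathbf x_I\cdot\boldsymbol\sigma}\big\|\le\delta^2\langle|\partial_\theta\tilde{\mathbf v}_\ell|\rangle_1\le6b_I^2 .
$$

Equation (S1) gives $\sum_I(1+4\omega_I)^2\le CJ$, and $\delta\sqrt\ell\le C/J$. Two applications of Cauchy–Schwarz show that, for every set $\mathcal J$ of blocks,

$$
\sum_{I\in\mathcal J}b_I\le C\big(|\mathcal J|/J\big)^{1/4}. \tag{S15}
$$

In particular, $\max_Ib_I\to0$ and $\sum_Ib_I^2\to0$.

Define a step function $\mathbf w$ on $[0,1]$. On the interval $[r/M,(r+\ell)/M)$ of a complete block, it is constant with integral $R_r(\alpha)\mathbf x_I$, and on the remainder it is zero. Up to an error that vanishes uniformly in $j$ and $\mu$, the matrix $\Gamma_j(\mu)$ equals the solution at $\xi=j/M$ of

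$$
\partial_\xi\Gamma=i\mu\,\Gamma\,(\mathbf w\cdot\boldsymbol\sigma),\qquad \Gamma(0,\mu)=I . \tag{S16}
$$

By Eq. (S15), the functions $\mathbf w$ are uniformly integrable, and the solutions are equicontinuous in $(\xi,\mu)$. Along a further subsequence, $\mathbf w$ converges weakly in $L^1$ and $\Gamma$ converges uniformly. The limits, which we denote by the same letters, again satisfy Eq. (S16).

*The limit is taut.* Let $\mathbf a_k(\xi)=\mathcal R(\Gamma(\xi,\mu_k))^{\mathsf T}\mathbf y_k$ for $k=1,2$. Then $|F_{r,1}|$ converges to $|\mathbf a_1+\mathbf a_2|$, uniformly in $\xi=r/M$.

Now use blocks of the fixed length $\ell_0$. Since $\rho\le Cu^{-2}=o(M)$, Eq. (S1) shows that only $o(M)$ of them have $\omega_I>\gamma/(2\sqrt p)$. Every fixed interval of $\xi$ therefore contains at least $cM$ blocks to which Lemma 3 applies, with $c$ depending on the interval.

Because $\sum_j(\partial_{\phi_j}L)^2=MG^2$, the left side of Eq. (S4) is $O(G)$ on at least one of these blocks. For that block, $|F_r|=O(G+\delta)\to0$. Thus $\mathbf a_1+\mathbf a_2$ has a zero in every closed interval of positive length, and by continuity it vanishes identically. At $\xi=0$ this gives $\mathbf y_1=-\mathbf y_2\ne0$.

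*Conclusion.* Equation (S16) gives $\partial_\xi\mathbf a_k=2\mu_k\,\mathbf w\times\mathbf a_k$. Adding the two equations yields $(\mu_1-\mu_2)\,\mathbf w\times\mathbf a_1=0$ almost everywhere. Hence $\mathbf a_1$ is constant, and $\mathbf w$ is parallel to $\hat{\mathbf y}=\mathbf y_1/|\mathbf y_1|$. It follows that

$$
\Gamma(1,\mu)=e^{ik\mu\,\hat{\mathbf y}\cdot\boldsymbol\sigma},\qquad k=\int_0^1\mathbf w\cdot\hat{\mathbf y}\,d\xi .
$$

Since $\mathbf y_1$ is a nonzero multiple of $\mathbf c(\theta_1)$, the limit of $U(\theta_1)$ is also a rotation about $\hat{\mathbf y}$. Therefore

$$
U(\alpha+\mu\delta)=\Gamma_d(\mu)\Gamma_d(\mu_1)^\dagger U(\theta_1)\longrightarrow e^{i(\vartheta+k\mu)\,\hat{\mathbf y}\cdot\boldsymbol\sigma}
$$

uniformly in $\mu$, for some $\vartheta$. This contradicts the choice of the sequence and proves the theorem. ∎
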